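# ON THE RADIUS OF THE BALL NEEDED TO SOLVE A STRONGLY ACCRETIVE EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an $M$-Lipschitz, $m$-strongly accretive operator be accessible only in the ball of radius $R$, and let it have a zero of norm at most $r$. We study the critical ratio $R/r$ above which some method finds the zero, to any given accuracy, with a bounded number of evaluations. In the worst case over Banach spaces with smoothness constant $C$, this ratio is $2-\Theta(\sqrt{m/M}+1/C)$. We find it exactly in $\ell_1$ and, for equations given by a contraction, in every $\ell_p$ with $p<\infty$. The lower bounds apply to adaptive and randomized methods.

**1.** Vainberg [1] proved that the process

$$x_{n+1}=x_n-\varepsilon F(x_n)\tag{1}$$

converges geometrically for differentiable Lipschitz strongly accretive operators in spaces with a smooth norm. His Theorem 4 is local: if the solution has norm less than $r$, the hypotheses are imposed only in the ball of radius $2r$. Later work removed the smoothness of the norm and improved the rate (see [2, 3]).

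In Hilbert space the radius $r$ suffices, because one can project onto the ball. In other spaces the radial projection generally increases distances [4–6], and it does not settle what radius is needed. For self-maps of a cube that contract an $\ell_p$ norm, polynomially many evaluations suffice [7], and lower bounds nearly linear in the dimension are known [8]. These results do not concern maps whose values may leave the accessible region. We know of no earlier lower bound on the radius that holds for arbitrary methods.

We show here that Vainberg's factor 2 cannot be replaced by any smaller absolute constant, whatever method is used. We also determine, up to absolute factors, how far it can be lowered in terms of his parameters $m$, $M$, $C$.

The positive results combine new a priori estimates with the classical devices of continuation and iterative regularization [9, 10]. The examples hide a local perturbation from the method, as is usual in complexity theory [11]. They rest on the fact that in non-Euclidean spaces the centre of a set may lie outside its convex hull [12, 13].

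**2.** Let $E$ be a real Banach space. Write $B(y,d)$ for a closed ball, and $B_R=B(0,R)$. Fix $0<m<M$ and $0<r\le R$, and put

$$\mu=\frac mM,\qquad \nu=\frac{M+m}2,\qquad q=\frac{1-\mu}{1+\mu}.$$

The class $\mathcal A$ consists of the operators $F:B_R\to E$ that have a zero $z\in B_r$ and satisfy, for $x,y\in B_R$ and $s\ge0$,

$$\|F(x)-F(y)\|\le M\|x-y\|,\qquad \|x-y+s(F(x)-F(y))\|\ge(1+sm)\|x-y\|.\tag{2}$$

The zero is unique. By the mean value theorem and the convexity of the norm, (2) follows from the conditions of [1],

$$\|F'(x)\|\le M,\qquad(\operatorname{grad}\|h\|,F'(x)h)\ge m\|h\|.\tag{3}$$

The subclass $\mathcal K\subset\mathcal A$ consists of the operators $F=\nu(I-T)$, where $T:B_R\to E$ is a $q$-contraction with a fixed point in $B_r$.

Following [1], call the norm **$C$-smooth** if its square is Fréchet differentiable and

$$\|x+h\|^2\le\|x\|^2+(\operatorname{grad}\|x\|^2,h)+C\|h\|^2.$$

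A **method** chooses points $x_1,x_2,\ldots\in B_R$ and receives the values of $F$ there. After the $n$-th value it names an approximation $\hat x_n\in E$. Its choices may depend on $E,m,M,r,R$, on all earlier answers, and on chance.

**Definition.** A class is **uniformly solvable** if for every $\alpha>0$ there are a method and a number $n$ such that, for every $F$ in the class, $\|\hat x_n-z\|\le\alpha r$ with probability at least $2/3$. The **critical radius** $\rho(E,\mu)$ is the infimum of the ratios $R/r\ge1$ for which $\mathcal A$ is uniformly solvable. The same quantity for $\mathcal K$ is denoted by $\rho'(E,\mu)$.

Clearly $1\le\rho'\le\rho$. Put

$$\rho_0(\mu)=\frac{2(\sqrt{1+\mu}-\sqrt\mu)^2}{1-\mu}=\frac{(\sqrt2-\sqrt{1-q})^2}{q}\quad\text{for }\mu<\tfrac13,\qquad\rho_0(\mu)=1\quad\text{for }\mu\ge\tfrac13 .$$

**Theorem 1.** *For all $0<\mu<1$ and $C\ge1$,*

$$2-4\sqrt\mu-\frac{20}C\ \le\ \sup_E\rho(E,\mu)\ \le\ 2-\frac14\Big(\sqrt\mu+\frac1C\Big),$$

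*where $E$ ranges over the Banach spaces with a $C$-smooth norm. The supremum of $\rho'(E,\mu)$ over all Banach spaces is exactly $\rho_0(\mu)$. It is unchanged if one admits only spaces that are $C$-smooth for some $C$.*

We deduce this from Theorems 2 and 3 at the end of item 4.

**3.** We begin with a process that stays in a ball of radius less than $2r$. Given $\beta\le2$ with $\beta r<R$, put

$$\delta=\frac{R-\beta r}2,\qquad\varepsilon=\frac m{3M^2},\qquad\tau=\frac{\mu^3\delta}{30r},\qquad t_n=\min\{1,n\tau\},$$

and consider

$$x_0=0,\qquad x_{n+1}=x_n-\varepsilon\big[t_nF(x_n)+(1-t_n)mx_n\big].\tag{4}$$

From step $n_0=\lceil1/\tau\rceil$ onward this is process (1).

**Theorem 2.** *Let $F\in\mathcal A$, and let $\beta$ be one of the following numbers:*

*a) $2-\frac12\sqrt\mu$, in any Banach space;*

*b) $2-\frac1{2C}$, if the norm is $C$-smooth;*

*c) $\rho_0(\mu)$, if $F\in\mathcal K$.*

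*If $R>\beta r$, then process (4) stays in $B_R$, and*

$$\|x_n-z\|\le\delta\,(1-\mu^2/6)^{\,n-n_0}\qquad(n\ge n_0).$$

The following lemma reduces the theorem to an a priori estimate.

**Lemma 1.** *The conclusion of Theorem 2 holds for any $\beta\le2$ such that $\beta r<R$ and*

$$x\in B_R,\quad F(x)=-\lambda x,\quad\lambda\ge0\quad\Longrightarrow\quad\|x\|\le\beta r.\tag{5}$$

*Proof.* Each operator $G_n=t_nF+(1-t_n)mI$ satisfies (2). We use two facts about an operator $G$ satisfying (2). Note that $\varepsilon M\le1/3$.

(i) *If $B(y,2d)\subset B_R$ and $\|G(y)\|\le md$, then $G$ has a zero in $B(y,d)$.* For $v\in B(y,d)$, the map $x\mapsto v-\varepsilon G(x)$ is a contraction of $B(y,2d)$ into itself. Let $S(v)$ be its fixed point. By (2), $S$ is Lipschitz with constant $(1+\varepsilon m)^{-1}$, and

$$(1+\varepsilon m)\|S(v)-y\|\le\|v-y-\varepsilon G(y)\|\le(1+\varepsilon m)d.$$

So $S$ has a fixed point in $B(y,d)$, and this point is a zero of $G$.

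(ii) *If $G(y)=0$, $B(y,2\delta)\subset B_R$ and $\|x-y\|\le\delta$, then $x'=x-\varepsilon G(x)$ satisfies $\|x'-y\|\le(1-\mu^2/6)\|x-y\|$.* This is a standard estimate (cf. [2]). We have $x'\in B(y,2\delta)$ and

$$(1+\varepsilon m)\|x'-y\|\le\|x-y+\varepsilon(G(x')-G(x))\|\le(1+\varepsilon^2M^2)\|x-y\|,$$

while $(1+\mu^2/9)/(1+\mu^2/3)\le1-\mu^2/6$.

We show by induction that $G_n$ has a zero $y_n$ with $\|y_n\|\le\beta r$ and $\|x_n-y_n\|\le\delta$. For $n=0$ take $y_0=0$. Put $d=\mu^2\delta/6$. Then

$$\|G_{n+1}(y_n)\|\le\tau\|F(y_n)-my_n\|\le5Mr\tau=md.$$

By (i), $G_{n+1}$ has a zero $y_{n+1}\in B(y_n,d)$, and (5) gives $\|y_{n+1}\|\le\beta r$. By (ii),

$$\|x_{n+1}-y_{n+1}\|\le(1-\mu^2/6)\delta+d=\delta.$$

For $n\ge n_0$ we have $y_n=z$, and (ii) gives the error estimate. ∎

*Proof of Theorem 2.* We verify (5). By scaling, assume $r=M=1$. Let $F(x)=-\lambda x$ and $\xi=\|x\|>1$. Then $x\ne z$, so $\lambda>0$. Put

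$$u=x/\xi,\qquad\eta=\|F(x)\|=\lambda\xi,\qquad\varphi(t)=\|tu-z\|.$$

The function $\varphi$ is convex, $\varphi(0)\le1$, and $\varphi(t)\ge t-1$. Condition (2) for the pair $x,z$ gives

$$\varphi(\xi-s\eta)\ge(1+s\mu)\varphi(\xi)\qquad(s\ge0).\tag{6}$$

Taking $s=\xi/\eta$, we obtain

$$\varphi(\xi)\le\frac\eta{\eta+\mu\xi}<1.\tag{7}$$

In particular $\xi<2$ and $\eta\le\varphi(\xi)<1$.

a) We may assume $\xi\ge3/2$. The point $y=z-\frac12\eta u$ then lies in $B_R$, and $\|F(y)\|\le\eta/2$. Applying (2) to $x,y$ with $s=1/2$, we find

$$\xi+\frac\eta2-1\le\|x-y\|\le\Big\|x-z-\frac12F(y)\Big\|\le\varphi(\xi)+\frac\eta4 .$$

Together with (7), this gives

$$2-\xi\ge\frac{\mu\xi}{\eta+\mu\xi}+\frac{\eta+\mu\xi}4-\frac{\mu\xi}4\ge\sqrt{\mu\xi}-\frac{\mu\xi}4\ge\sqrt\mu-\frac\mu2\ge\frac{\sqrt\mu}2 .$$

b) By (6), the derivative of $\varphi^2$ at $\xi$ is nonpositive. Hence, for $s\ge0$,

$$\xi+s-1\le\varphi(\xi+s)\le\sqrt{1+Cs^2}\le1+\tfrac12Cs^2 .$$

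Take $s=1/C$.

c) Here $Tx=cu$ with $c>\xi$, and $\varphi(c)\le q\varphi(\xi)$. Convexity forces $\varphi(c)<\varphi(0)\le1$, so $1<c<2$. It also gives $\varphi(\xi)\le1-\xi/c+(\xi/c)\varphi(c)$. Therefore

$$(c-q\xi)(c-1)\le(c-q\xi)\varphi(c)\le q(c-\xi).$$

With $d=2-c\in(0,1)$, this becomes

$$q\xi\le\frac{c(1+q-c)}{2-c}=3-q-d-\frac{2(1-q)}d.\tag{8}$$

If $q\le1/2$, the right side increases on $(0,1]$ and equals $q$ at $d=1$, which contradicts $\xi>1$. If $q>1/2$, its maximum is attained at $d=\sqrt{2(1-q)}$ and equals $q\rho_0(\mu)$. ∎

We record the extremal values in (8). For $\mu<1/3$ put $c_0=2-\sqrt{2(1-q)}$ and $\sigma_0=(2-c_0)/c_0$. Then

$$\frac{1-\sigma_0}{1+\sigma_0}=c_0-1=1-\sigma_0c_0=q(1-\sigma_0\rho_0),\qquad1<\rho_0<c_0<2.\tag{9}$$

**4.** In a slightly smaller ball every method can fail.

**Theorem 3.** *Let $\mu<1/3$, $C>10$, and*

$$1<\frac Rr<\frac{C-10}{C-5}\,\rho_0(\mu).$$

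*Let $\Gamma$ be an infinite set. The Hilbert space $\mathbb R\oplus\ell_2(\Gamma)$ has an equivalent $C$-smooth norm and a family of operators $F_\gamma$, $\gamma\in\Gamma$, with the following properties. Each $F_\gamma$ is Fréchet differentiable, satisfies (3) in the whole space, has a zero $z_\gamma$ of norm $r$, and belongs to $\mathcal K$ when restricted to $B_R$. For every method:*

*a) for every $n$ and $\alpha>0$ there is a $\gamma$ for which $\|\hat x_n-z_\gamma\|\ge R-r$ with probability at least $1-\alpha$;*

*b) if $\Gamma$ is uncountable, there is a $\gamma$ for which, with probability one, $\|\hat x_n-z_\gamma\|\ge R-r$ for all $n$.*

When $\mu$ and $1/C$ are small, $R$ can be taken close to $2r$. No method then does appreciably better than the trivial approximation $\hat x=0$.

The operators come from the following construction.

**Lemma 2.** *Let $\|z-w\|<qD$. There is a $q$-contraction $T:E\to E$ such that $Tz=z$ and $Tx=w$ outside $B(z,D)$. If the norm is Fréchet differentiable away from the origin, then $T$ can be taken Fréchet differentiable.*

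*Proof.* Choose a smooth function $\chi$, equal to 1 near 0 and to 0 on $[D,\infty)$, with $|\chi'|\,\|z-w\|\le q$. Set $Tx=w+\chi(\|x-z\|)(z-w)$. ∎

We shall find many points $z_\gamma$ that are all close to one point $w$ outside $B_R$, although every point of $B_R$ is far from nearly all of them.

*Proof of Theorem 3.* Let $r=1$, and put

$$K=\frac{C-10}5,\qquad L=1+\frac1K=\frac{C-5}{C-10},\qquad\sigma=L\sigma_0,\qquad k=\Big(1+\frac{1+\sigma^2}K\Big)^{1/2}.$$

The hypothesis and (9) give $\sigma R<\sigma_0\rho_0<1$. In particular $\sigma<1$.

*The norm.* Write $x=(t,y)$, $u=(1,0)$, and let $e_\gamma$ be the unit vectors of $\ell_2(\Gamma)$. Denote the Hilbert norm by $|\cdot|$, and the positive and negative parts of $y$ by $y_\pm$. The function

$$N(x)=\max\{|t|,\ |y_+|+\sigma t,\ |y_-|-\sigma t\}$$

is convex, even and positively homogeneous. Since $2N(x)\ge|y|$, it is a norm, with $|x|^2\le5N(x)^2$ and $N(x)\le\sqrt2\,|x|$. Define

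$$\|x\|^2=\inf_v\big\{N(x-v)^2+K|v|^2\big\}.\tag{10}$$

This defines a seminorm not exceeding $N$.

Suppose that a subadditive function $g$ satisfies $g\le N$ and $g\le A|\cdot|$. Cauchy's inequality then gives $g(x)\le(1+A^2/K)^{1/2}\|x\|$. Applying this to $N$, to the coordinate $t$, and to $f_\gamma(x)=\sigma t+y_\gamma$, we get

$$K|x|^2\le C\|x\|^2,\qquad t\le k\|x\|,\qquad f_\gamma(x)\le k\|x\|.\tag{11}$$

So $\|\cdot\|$ is an equivalent norm. Using $v\pm h$ in (10) for the points $x\pm h$, we obtain

$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2K|h|^2\le2\|x\|^2+2C\|h\|^2 .$$

It follows that the convex function $\|x\|^2$ is Fréchet differentiable and that $s\mapsto\|x+sh\|^2-Cs^2\|h\|^2$ is concave. Hence the norm is $C$-smooth.

*The operators.* For $\theta=\pm1$ put

$$p_{\gamma,\theta}=\big[\theta u+(1-\sigma\theta)e_\gamma\big]+\frac{\sigma u+e_\gamma}K=\Big(\theta+\frac\sigma K\Big)u+(L-\sigma\theta)e_\gamma .$$

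The vector in square brackets has $N$-norm 1, so (10) gives $\|p_{\gamma,\theta}\|\le k$. Since $f_\gamma(p_{\gamma,\theta})=k^2$, equality holds by (11). Set

$$z_\gamma=\frac{p_{\gamma,1}}k,\qquad w=z_\gamma-\frac{L-\sigma}{L+\sigma}\cdot\frac{p_{\gamma,-1}}k .$$

The terms in $e_\gamma$ cancel, so $w$ is a multiple of $u$ that does not depend on $\gamma$. By (9),

$$\|z_\gamma\|=1,\qquad\|z_\gamma-w\|=\frac{1-\sigma_0}{1+\sigma_0}=q(1-\sigma_0\rho_0).$$

Choose $D$ with $1-\sigma_0\rho_0<D<1-\sigma R$. Again by (9), $D>c_0-1>R-1$. Lemma 2 gives differentiable operators $F_\gamma=\nu(I-T_\gamma)$ that vanish at $z_\gamma$ and coincide outside $B(z_\gamma,D)$ with

$$F_0(x)=\nu(x-w).$$

Since $\|F_\gamma'-\nu I\|\le\nu q$, they satisfy (3).

*Failure of every method.* If $x=(t,y)\in B_R$, then (11) gives

$$\|z_\gamma-x\|\ge f_\gamma(z_\gamma-x)/k\ge1-\sigma R-|y_\gamma|,\qquad\sum_\gamma y_\gamma^2\le CR^2/K.$$

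Thus a point of $B_R$ belongs to at most

$$J=\frac{CR^2}{K(1-\sigma R-D)^2}$$

of the balls $B(z_\gamma,D)$.

Run the method with answers supplied by $F_0$, extending its rules arbitrarily where they are undefined. Let $P_n(\gamma)$ be the probability that one of the points $x_1,\hat x_1,\ldots,x_n,\hat x_n$ lies in $B_R\cap B(z_\gamma,D)$. Then

$$\sum_\gamma P_n(\gamma)\le2nJ.\tag{12}$$

Outside this event, the first $n$ steps are the same for $F_\gamma$ as for $F_0$. Each approximation then lies either outside $B_R$ or outside $B(z_\gamma,D)$. In both cases its distance from $z_\gamma$ exceeds $R-1$.

Since $\Gamma$ is infinite, (12) proves a). It also shows that only countably many $\gamma$ have $P_n(\gamma)>0$ for some $n$, which proves b). ∎

*Proof of Theorem 1.* The upper bounds follow from Theorem 2. The lower bound for $\rho$ is trivial unless $4\sqrt\mu+20/C<1$. In that case $\mu<1/16$ and $C>20$, and Theorem 3 applies, with

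$$\frac{C-10}{C-5}\,\rho_0(\mu)\ge\Big(1-\frac{10}C\Big)(2-4\sqrt\mu)\ge2-4\sqrt\mu-\frac{20}C .$$

The examples belong to $\mathcal K$, so letting $C\to\infty$ gives the assertion about $\rho'$ for $\mu<1/3$. For $\mu\ge1/3$ it follows from Theorem 2c). ∎

**5.** In the classical sequence spaces one obtains exact values. For $1\le p<\infty$, let $b_p(q)$ be the supremum of the numbers $\xi$ for which there are a number $c\ge\xi$ and a real random variable $Z$ with

$$\|Z\|_p\le1,\qquad\|c-Z\|_p\le q\,\|\xi-Z\|_p.\tag{13}$$

Taking $Z=1$ shows that $b_p(q)\ge1$. The proof of Theorem 2c), applied to $\varphi(t)=\|t-Z\|_p$, shows that $b_p(q)\le\rho_0(\mu)$.

We use the following result of Franchetti [6] and Móri, in the form given in [14, §1]. For $1<p<\infty$, every random variable $Y\in L_p$ satisfies

$$\|Y-\mathbb EY\|_p\le C_p\|Y\|_p,\tag{14}$$

where

$$C_p=\max_{0<s<1}\big(s^{p-1}+(1-s)^{p-1}\big)^{1/p}\big(s^{1/(p-1)}+(1-s)^{1/(p-1)}\big)^{1-1/p},$$

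and equality holds for some $Y$ taking exactly two values.

**Theorem 4.** *a) For $1\le p<\infty$ we have $\rho'(\ell_p,\mu)=b_p(q)$. If $R>b_p(q)r$, then process (4) with $\beta=b_p(q)$ solves the equations of class $\mathcal K$ in $\ell_p$ and in every $\ell_p^d$, with the estimate of Theorem 2. If $r\le R<b_p(q)r$, there are $\alpha,a>0$, independent of $d$, such that any method attaining accuracy $\alpha r$ with probability $2/3$ on the class $\mathcal K$ in $\ell_p^d$ needs at least $\frac23e^{ad}-3$ evaluations.*

*b) For the whole class $\mathcal A$ we have $\rho(\ell_1,\mu)=\rho_0(\mu)$.*

*c) For $1<p<\infty$ we have $b_p(q)\le\rho(\ell_p,\mu)\le C_p$, and $\rho(\ell_p,\mu)\to C_p$ as $\mu\to0$.*

*Proof.* Let $r=1$.

a) *Sufficiency.* Let $F(x)=-\lambda x$ with $\lambda\ge 0$, where $x=\xi u$, $\|u\|=1$ and $\xi>1$. Let $Z$ take the value $z_i/u_i$ with probability $|u_i|^p$. Then

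$$\|tu-z\|^p=\mathbb E|t-Z|^p+\sum_{u_i=0}|z_i|^p.\tag{15}$$

For $F\in\mathcal K$ we have $\|cu-z\|\le q\|\xi u-z\|$ with some $c>\xi$. Since $q<1$, the last sum in (15) can be dropped from both sides, which gives (13). So (5) holds with $\beta=b_p(q)$, and Lemma 1 applies.

*Necessity.* Choose $\xi>R$, $c$ and $Z$ as in (13), and put $\varphi(t)=\|t-Z\|_p$. Since $\varphi(\xi)>0$, convexity gives $\varphi(R)>\varphi(\xi)$, and so $\varphi(c)<q\varphi(R)$. This strict inequality survives a small perturbation of $Z$. We may therefore assume that $\|Z\|_p<1$ and $|Z|\le H$ for some $H$.

By convexity, $\varphi(t)\ge\varphi(R)$ for $t\le R$. The variable $Z$ is not constant, since otherwise $\varphi$ would increase on $[1,\infty)$. Hence $\alpha=\frac12\min\varphi$ is positive. Choose $D$ with $\varphi(c)/q<D<\varphi(R)$, and put

$$z=d^{-1/p}(Z_1,\ldots,Z_d),\qquad w=d^{-1/p}(c,\ldots,c),$$

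where the $Z_i$ are independent copies of $Z$.

Fix $x$, and let $X_i$ be the point of $[-H,H]$ nearest to $d^{1/p}x_i$. Then

$$\|x-z\|^p\ge\frac1d\sum_{i=1}^d|X_i-Z_i|^p .$$

The summands are independent and lie in $[0,(2H)^p]$. By Jensen's inequality, the right side has expectation at least $\varphi(\bar X)^p$, where $\bar X=d^{-1}\sum X_i$. If $x\in B_R$, then $\bar X\le R$, so this expectation is at least $\varphi(R)^p$. Hoeffding's inequality now gives $a>0$, independent of $x$ and $d$, such that each of the following events has probability at most $e^{-ad}$:

- $\|z\|>1$;
- $\|z-w\|\ge qD$;
- $\|x-z\|\le D$, for a fixed $x\in B_R$;
- $\|x-z\|\le\alpha$, for any fixed $x$.

Run a method for $n$ steps on $F_0=\nu(I-w)$. This run is independent of $z$. With probability at least $1-(n+3)e^{-ad}$, Lemma 2 gives an operator in $\mathcal K$ with zero $z$ that produces the same run, and $\|\hat x_n-z\|>\alpha$. If the method succeeds with probability $2/3$ on every operator in $\mathcal K$, it follows that $(n+3)e^{-ad}\ge2/3$.

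The argument also applies in $\ell_p$, with $z,w$ supported on the first $d$ coordinates. There $d$ is arbitrary, so no finite $n$ suffices.

b) Let $\mu<1/3$, and let $Z$ equal $c_0$ with probability $1/c_0$ and $0$ otherwise. Then $\|t-Z\|_1=1-\sigma_0t$ on $[0,c_0]$, and (9) gives $b_1(q)=\rho_0(\mu)$. For $\mu\ge1/3$ both numbers equal 1. It remains to show that $\mathcal A=\mathcal K$ in $\ell_1$.

Let $x,y$ be interior points of $B_R$, and put $v=F(x)-F(y)$. For small $s>0$, apply (2) to $x-sF(x)$ and $y-sF(y)$. Since $F$ is Lipschitz, this gives

$$(1+sm)\|x-y-sv\|\le\|x-y\|+O(s^2).$$

Suppose $x-y=he_j$ with $h>0$. Letting $s\to0$, we obtain $v_j-\sum_{i\ne j}|v_i|\ge mh$. We also have $v_j+\sum_{i\ne j}|v_i|\le Mh$. These two inequalities imply $\|v-\nu he_j\|\le\nu qh$. So $T=I-F/\nu$ is $q$-Lipschitz along coordinate directions.

Any two finitely supported interior points of $B_R$ can be joined, inside the open ball, by a broken line parallel to the axes whose length equals their distance: first make the changes that decrease absolute values of coordinates, then those that increase them. Such points are dense in $B_R$, so $T$ is a $q$-contraction.

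c) Let $F\in\mathcal A$, and define $\xi$ and $Z$ as in (15). Let $t_0$ be the unique minimizer of $\mathbb E|t-Z|^p$. By (6), $\xi\le t_0$. We show that $t_0\le C_p$.

Put $W=Z-t_0$, so that $\mathbb E|W|^{p-1}\operatorname{sign}W=0$. If $W=0$ almost surely, then $t_0\le1$. Otherwise pass to the probability measure with density $|W|^p/\mathbb E|W|^p$. Under it the variable $Y=Z/W=1+t_0/W$ has mean 1, and (14) gives

$$|t_0|^p\,\mathbb P(W\ne0)\le C_p^p\,\mathbb E\big(|Z|^p;\ W\ne0\big).$$

On the set $W=0$ we have $Z=t_0$. Hence $t_0\le C_p$, and Lemma 1 gives $\rho(\ell_p,\mu)\le C_p$.

Conversely, take a two-valued $Y$ with $\|Y\|_p=1$ and equality in (14). The variable $U=(Y-\mathbb EY)/C_p$ does not vanish. Consider $Z=Y/U$ under the measure with density $|U|^p$. Then $\|Z\|_p=1$ and

$$\|t-Z\|_p=\|tU-Y\|_p\ge|\mathbb EY|,$$

with equality at $t=C_p$. By strict convexity this minimizer is unique. So every $\xi<C_p$ satisfies (13), with $c=C_p$, once $q$ is close enough to 1. Together with a), this completes the proof. ∎

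**6.** We close with three remarks.

1) The lower bounds remain valid if each evaluation also returns all existing derivatives of $F$, or its germ at the point. This is because the operators compared in the proofs coincide on an open set containing all the points evaluated.

2) Process (1) itself does not attain the radius of Theorem 2. In the Euclidean plane $\mathbb C$, take $F(x)=Me^{i\theta}(x-z)$ with $\cos\theta=\mu$, and the step $\varepsilon=m/M^2$. Each step multiplies $x-z$ by $\sqrt{1-\mu^2}\,e^{-i\arcsin\mu}$. After about $\pi/\mu$ steps, the process started at $0$ reaches norm $(2-O(\mu))|z|$, and the process started at $-z$ reaches norm $(3-O(\mu))|z|$. Thus the radius $2r$ in Theorem 4 of [1] is correct for a start at the origin, whereas an arbitrary start in $B_r$ calls for the radius $3r$.

3) For the whole class $\mathcal A$, Theorem 1 determines the distance of the worst critical radius from 2 only up to absolute factors. We have not found the best factors, nor the value of $\rho(\ell_p,\mu)$ for fixed $\mu$ and $p\ne1,2$. No assertion is made when $R/r$ equals the critical radius.

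## CITED LITERATURE

1. M. M. Vainberg, Dokl. Akad. Nauk SSSR, **130**, 9 (1960).
2. L. Liu, Proc. Amer. Math. Soc., **125**, 1363 (1997).
3. F. Bullo, P. Cisneros-Velarde, A. Davydov, S. Jafarpour, arXiv:2110.03623 (2021).
4. D. G. de Figueiredo, L. A. Karlovitz, Bull. Amer. Math. Soc., **73**, 364 (1967).
5. R. L. Thele, Proc. Amer. Math. Soc., **42**, 483 (1974).
6. C. Franchetti, Boll. Un. Mat. Ital. B (7), **4**, 803 (1990).
7. S. Haslebacher, J. Lill, P. Schnider, S. Weber, arXiv:2503.16089 (2025).
8. J. Diakonikolas, C. Guzmán, D. Martínez-Rubio, arXiv:2612.31196 (2026).
9. A. Granas, Topol. Methods Nonlinear Anal., **3**, 375 (1994).
10. R. E. Bruck, J. Math. Anal. Appl., **48**, 114 (1974).
11. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
12. V. Klee, Math. Scand., **8**, 363 (1960).
13. B. Beauzamy, B. Maurey, J. Funct. Anal., **24**, 107 (1977).
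14. E. Shargorodsky, T. Sharia, arXiv:2008.06925 (2020).
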